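# An elementary proof of finite-time convergence for normalized and signed gradient flows under Hessian conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Cortés's theorem that normalized and signed gradient flows reach the critical set in finite time, with the same time bounds. The function is twice differentiable and the solutions evolve in a compact strongly invariant set. At the noncritical points of that set near the critical set, the nonzero Hessian eigenvalues are assumed to have a positive lower bound, and the gradient to be orthogonal to the Hessian kernel. A single Taylor expansion handles both flows, without generalized gradients, set-valued Lie derivatives or an invariance principle. The original proof obtains the eigenvalue bound from a constant-rank hypothesis by continuity. We show by example that constant rank at the noncritical points alone does not suffice.

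*Key words:* Gradient flows; Filippov solutions; Finite-time convergence; Network consensus

## 1 Introduction

**Problem statement.** For a twice differentiable $f:\mathbb R^d\to\mathbb R$, Cortés [5] introduced the discontinuous systems

$$\dot x=-\frac{\nabla f(x)}{\|\nabla f(x)\|_2},\tag{1a}$$

$$\dot x=-\operatorname{sgn}(\nabla f(x)).\tag{1b}$$

His main result, [5, Theorem 9], gives conditions on the Hessian under which every Filippov solution in a compact strongly invariant set $S$ reaches a critical point in finite time. When the conditions hold throughout $S$, it also bounds the arrival time. How much nonsmooth analysis does this result need? We show that the definition of a Filippov solution is enough.

**Literature review.** The proof in [5] starts from the nonsmooth chain rule and LaSalle principle of [4]. It develops a second-order chain rule and a second-order convergence criterion. It then checks the criterion separately for each flow, by computing the generalized gradients of $\|\nabla f\|_2$ and $\|\nabla f\|_1$. We know of no other proof under the same hypotheses.

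Short proofs are available if one assumes a Polyak–Łojasiewicz type inequality instead. See [10] for rescaled flows, [8] for the signed flow, and [7] for arbitrary norms. Strong convexity implies such an inequality, but the hypotheses of [5] allow a singular Hessian and constrain it only on $S$, which need not be convex or have interior points. Makarenkov [9] proves a Lyapunov finite-time stability theorem for Filippov systems without generalized derivatives, which is close in spirit to our aim.

Two of our ingredients come from earlier work. Lemma 1, which treats both flows through a pair of dual norms, is known [7, Theorem 3.1 and Proposition 4.1], and its descent identity already appears in [5]. We reprove it in a few lines. The idea of combining a speed bound with a second-order inequality for $f$, in order to control the slope along a descent curve, comes from gradient flows in metric spaces. See the treatment of gradient-like curves in [2], and [3, Section 2.4].

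**Statement of contributions.** Theorem 2 proves finite-time arrival for both flows at once, under a uniform eigenvalue and orthogonality condition (H). The proof compares the gradient norm along a solution with a straight line and applies Taylor's formula where they last meet. The gradient norm is never differentiated, and asymptotic convergence need not be established first. One inequality yields arrival, permanence in the critical set, and the time bounds of [5]. It also gives an explicit bound when (H) holds only near the critical set.

Corollary 3 recovers [5, Theorem 9]. We interpret two points of that statement as its original proof does.

- In the semidefinite case, the Hessian is continuous and its rank is constant on a neighborhood that includes the critical points. This justifies the uniform eigenvalue bound with which the proof in [5] begins.
- Finite-time convergence means reaching a critical point at a finite time, as in [5, Theorem 5]. We also prove that the solution stays in the critical set, and that it stays at one point in the positive definite case.

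Proposition 5 shows that the stronger readings are false for both flows. Constant rank off the critical set does not imply arrival, and in the semidefinite case a solution need not come to rest.

**Organization.** Section 2 records two properties of Filippov solutions. Section 3 contains the proof, followed by the counterexample, on which the proof does not depend. Section 4 treats consensus, and Section 5 concludes.

**Notation.** We write $\operatorname{Crit}(f)=\{z\mid\nabla f(z)=0\}$, and $\lambda_2(A)$ for the smallest positive eigenvalue of a symmetric matrix $A$. The sign is taken componentwise with $\operatorname{sgn}(0)=0$, and the right-hand side of (1a) is $0$ on $\operatorname{Crit}(f)$. Throughout, one of the two flows is fixed and $X$ denotes its right-hand side.

- For (1a), $\|\cdot\|=\|\cdot\|_2$ and $B$ is the closed Euclidean unit ball.
- For (1b), $\|\cdot\|=\|\cdot\|_1$ and $B=[-1,1]^d$.

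In both cases $B$ is compact and convex, and

$$w\cdot g\le\|g\|,\qquad \|g\|_2\le\|g\|\qquad\text{for all }w\in B,\ g\in\mathbb R^d.\tag{2}$$

## 2 Filippov solutions of the two flows

### 2.1 Definitions

Following [6], a *solution* is a locally absolutely continuous curve with $\dot x(t)\in K[X](x(t))$ for almost every $t$, where

$$K[X](z)=\bigcap_{\rho>0}\ \bigcap_{N\text{ null}}\overline{\operatorname{co}}\,\{X(y)\mid \|y-z\|_2<\rho,\ y\notin N\}.$$

Since $X$ is bounded and measurable, $K[X]$ has closed graph, solutions exist from every point, and maximal solutions are defined on $[0,\infty)$ [6]. A set is *strongly invariant* if no solution starting in it leaves it. Along a solution $x$, we write

$$r(t)=\|\nabla f(x(t))\|.$$

### 2.2 Speed and descent

**Lemma 1** *Let $f$ be continuously differentiable. Every solution satisfies*

$$-\dot x(t)\in B,\qquad -\dot x(t)\cdot\nabla f(x(t))=\|\nabla f(x(t))\|\qquad\text{for almost every }t.\tag{3}$$

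*Consequently, for all $t\ge0$ and $h>0$,*

$$x(t)-x(t+h)\in hB,\qquad f(x(t))-f(x(t+h))=\int_t^{t+h}r.\tag{4}$$

PROOF. For every $y$ we have $-X(y)\in B$ and $-X(y)\cdot\nabla f(y)=\|\nabla f(y)\|$. Fix $z$ and $\varepsilon>0$. By continuity of $\nabla f$, for $y$ near $z$ the vector $-X(y)$ lies in the closed convex set $\{w\in B\mid w\cdot\nabla f(z)\ge\|\nabla f(z)\|-\varepsilon\}$. This set therefore contains $-K[X](z)$. Letting $\varepsilon\downarrow0$ and using (2) gives (3). Integrating (3) gives (4). •

## 3 Finite-time convergence

### 3.1 The main result

**Theorem 2** *Let $f:\mathbb R^d\to\mathbb R$ be twice differentiable, and let $S$ be compact and strongly invariant for the chosen flow. Suppose there are $\lambda>0$ and a neighborhood $V$ of $\operatorname{Crit}(f)\cap S$ in $S$ such that*

**(H)** *for each $z\in V\setminus\operatorname{Crit}(f)$, every nonzero eigenvalue of $\nabla^2f(z)$ is at least $\lambda$, and $\nabla f(z)\perp\ker\nabla^2f(z)$.*

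*Then for each solution starting at $x_0\in S$ there is $T<\infty$ such that $x(t)\in\operatorname{Crit}(f)$ exactly when $t\ge T$. Moreover, with $\delta=\inf_{S\setminus V}\|\nabla f\|$,*

$$T\le\frac{\|\nabla f(x_0)\|}{\lambda}\quad\text{if }V=S,\qquad\qquad T\le\frac\delta\lambda+\frac{f(x_0)-\min_Sf}{\delta}\quad\text{if }V\ne S.$$

PROOF. The closure of $S\setminus V$ is compact and contains no critical point, so $\delta>0$. If $V=S$, then $\delta=\infty$. We claim that

$$r(\tau)>0\quad\Longrightarrow\quad r(s)\ge\min\{\delta,\ \lambda(\tau-s)\}\quad\text{for all }0\le s<\tau.\tag{5}$$

Suppose this fails for some $s<\tau$. Choose $\mu\in(0,\lambda)$ with $r(s)\le\mu(\tau-s)<\delta$, and let $t$ be the last time in $[s,\tau]$ at which $r(t)\le\mu(\tau-t)$. Since $r$ is continuous and $r(\tau)>0$, we have $t<\tau$ and

$$r(t)=\mu(\tau-t)\in(0,\delta),\qquad r(t+h)>r(t)-\mu h\quad\text{for }0<h\le\tau-t.$$

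In particular $x(t)\in V\setminus\operatorname{Crit}(f)$. Let $g$ and $H$ be the gradient and Hessian of $f$ at $x(t)$, and write $x(t+h)=x(t)-hw_h$ with $w_h\in B$. By (4) and Taylor's formula,

$$h\|g\|-\frac{h^2}2\mu\ \le\ \int_t^{t+h}r\ =\ f(x(t))-f(x(t)-hw_h)\ =\ h\,w_h\cdot g-\frac{h^2}2\,w_h^\top Hw_h+o(h^2).$$

Dividing by $h$ and using (2), we get

$$0\ \le\ \|g\|-w_h\cdot g\ \le\ \frac h2\big(\mu-w_h^\top Hw_h+o(1)\big).$$

Let $w\in B$ be a limit point of $w_h$ as $h\downarrow0$. The right-hand side tends to zero, so $w\cdot g=\|g\|$. It is also nonnegative, so $w^\top Hw\le\mu$.

Let $\bar w$ be the orthogonal projection of $w$ onto $(\ker H)^\perp$. This subspace contains $g$, so $\bar w\cdot g=\|g\|\ge\|g\|_2>0$, and hence $\|\bar w\|_2\ge1$. By (H), $w^\top Hw=\bar w^\top H\bar w\ge\lambda>\mu$. This contradiction proves (5).

Now let $r(\tau)>0$. If $V=S$, then (5) gives $\lambda\tau\le r(0)$. Otherwise (4) and (5) give

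$$f(x_0)-\min_Sf\ \ge\ \int_0^\tau r\ \ge\ \delta\Big(\tau-\frac\delta\lambda\Big).$$

In both cases (5) also shows that $r>0$ on $[0,\tau]$. Thus $\{\tau\mid r(\tau)>0\}=[0,T)$, with $T$ bounded as stated. •

**Corollary 3 (Cortés's theorem)** *Let $f$ be of class $C^2$, let $S$ be compact and strongly invariant, and let $V$ be a neighborhood of $\operatorname{Crit}(f)\cap S$ in $S$. Assume one of the following:*

*(i) $\nabla^2f$ is positive definite on $V$;*

*(ii) $\nabla^2f$ has constant rank on $V$, and on $V\setminus\operatorname{Crit}(f)$ it is positive semidefinite with kernel orthogonal to $\nabla f$.*

*Then every solution from $x_0\in S$ reaches a critical point at a finite time $T$ and stays in $\operatorname{Crit}(f)$. Under (i) it is constant from time $T$ on. If $V=S$ and $\lambda_0=\min_S\lambda_2(\nabla^2f)$, then $T\le\|\nabla f(x_0)\|_2/\lambda_0$ for (1a), and $T\le\|\nabla f(x_0)\|_1/\lambda_0$ for (1b).*

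PROOF. Shrinking $V$ if $V\neq S$, we may take it compact. The Hessian has constant rank $k$ on $V$. If $k=0$, then (H) holds for every $\lambda$. Otherwise its $k$th largest singular value is continuous and positive on $V$, and the minimum of that value serves as $\lambda$ in (H). If $V=S$, one may take $\lambda=\lambda_0$. Now apply Theorem 2. Under (i) the critical points in $S$ are nondegenerate, hence isolated, so $x$ is constant on $[T,\infty)$. •

**Remark 4** Continuity of the Hessian was used only to produce $\lambda$. The bounds for $V=S$ therefore hold for twice differentiable $f$, with no rank assumption, whenever the minimum $\lambda_0$ exists.

Arrival in case (i) also holds without continuity, by the classical Łojasiewicz argument (compare [7, Section 3.6]). Indeed, $\int_0^\infty r<\infty$ by (4), so $x(t_n)\to z\in\operatorname{Crit}(f)\cap S$ for some $t_n\to\infty$, and $e(t)=f(x(t))-f(z)$ decreases to $0$. Expanding $f$ and $\nabla f$ at $z$ gives a closed ball $N$ centered at $z$ and a constant $C$ with $0<f-f(z)\le C\|\nabla f\|^2$ on $N\setminus\{z\}$. Eventually $f(x(t))<\min_{\partial N}f$, so $x$ stays in $N$ from some $t_n$ on. There $\dot e=-r\le-\sqrt{e/C}$, so $x(t)=z$ after a finite time.

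### 3.2 Limits of the statement

As printed, condition (ii) of [5, Theorem 9] requires constant rank only on $V\setminus\operatorname{Crit}(f)$. The proof there also infers from arrival that the solution has a limit. The next example addresses both points. It adapts the familiar idea of a smooth function with a gradient trajectory of infinite length; see, for instance, [1].

**Proposition 5** *For each of the two flows there are $f\in C^\infty(\mathbb R^2)$ and a compact strongly invariant set $S=\Gamma\cup I$, with $I=\operatorname{Crit}(f)\cap S$ and $\Gamma=S\setminus I\neq\emptyset$, such that:*

*(a) $\nabla^2f$ is positive definite on $\Gamma$, but no solution starting in $\Gamma$ reaches a critical point;*

*(b) $I$ is compact and strongly invariant and $\nabla^2f=0$ on $I$, so Corollary 3(ii) applies with $I$ in place of $S$ and $V$, but some solution in $I$ has no limit.*

PROOF. *The curve.* Use coordinates $(\xi,y)$ and let $e_1=(1,0)$. Take smooth, odd, nondecreasing functions $\eta,\sigma$ on $\mathbb R$, with $\eta=1$ on $[1,2]$, $\eta(s)=s$ for $s\ge3$, $\sigma=0$ on $[0,1]$, and $\sigma=1$ on $[2,\infty)$. For $y>0$ put

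$$q(y)=y^{-2}\cos(1/y),\qquad p(y)=\int_1^y\eta(q(s))\,ds,\qquad u=(p',1).$$

Since $\eta(q)-q$ is bounded, $p(y)+\sin(1/y)$ has a finite limit $\ell$ as $y\downarrow0$. Thus, near $y=0$, the graph $\xi=p(y)$ is bounded and has infinite length.

Let $v$ be the positive multiple of $u$ on $\partial B$. Define the smooth function

$$\nu=u/\|u\|_2\ \text{ for (1a)},\qquad \nu=(\sigma(q),\,1-|\sigma(q)|)\ \text{ for (1b)}.$$

Then $v\cdot\nu=\|\nu\|=1$. For (1b), check this separately on $|q|\le1$, $1\le|q|\le2$ and $|q|\ge2$. It follows that $u\cdot\nu\ge1$. Also $u\cdot\nu'=0$, because $s\mapsto v(y)\cdot\nu(s)$ is maximal at $s=y$ by (2).

*The function.* Set $g=(g_1,g_2)=e^{-1/y}\nu$, $b=e^{-1/(2y)}$ and $\varphi(y)=\int_0^yu\cdot g$. Fix $M>\sup_{(0,1]}|p|$ and a smooth $\chi\ge0$ whose zero set is $[-M,M]\times[0,\infty)$. Let $f=\chi$ for $y\le0$, and

$$f=\chi+\varphi+g_1\,(\xi-p)+b\,(\xi-p)^2\qquad\text{for }y>0.$$

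Each derivative of $p$ and $\nu$ grows at most polynomially in $1/y$ as $y\downarrow0$, so $f$ is smooth.

On the graph, for $y\le1$, we have $\nabla f=g\ne0$. Differentiating along the graph gives $Hu=g'$, where $H=\nabla^2f$. Hence, for some $m$,

$$u^\top Hu\ge e^{-1/y},\qquad e_1^\top He_1=2e^{-1/(2y)},\qquad e_1^\top Hu=O(y^{-m}e^{-1/y}).$$

So $H$ is positive definite on the graph for small $y$. Moreover $\varphi\ge\frac y4e^{-4/(3y)}$, so $g_1^2\le e^{-2/y}<4b\varphi$ for small $y$, and then $f(\xi,y)>0$ for every $\xi$. Choose $y_1\le1$ so that both conclusions hold on $(0,y_1]$, and put

$$\Gamma=\{(p(y),y)\mid0<y\le y_1\},\qquad I=[-M,M]\times\{0\}.$$

Their union is compact. On $\{y\le y_1\}$, the function $f$ is nonnegative with zero set $I$. Thus $I$ consists of critical points, and it is strongly invariant by (4). All derivatives of $f$ vanish on $I$.

*Part (a).* The motion down $\Gamma$ with velocity $-v$ satisfies (3). It never ends, because its speed is bounded and the remaining length is infinite.

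It is also the only curve satisfying (3) from its initial point. For (1a), condition (3) is a smooth differential equation near $\Gamma$. For (1b), near any point of $\Gamma$ one partial derivative of $f$ is nonzero, and this fixes the velocity of the corresponding coordinate. The other partial derivative is strictly increasing in its own coordinate, since $H$ is positive definite. By (3), the gap in that coordinate between two curves with the same initial point cannot grow.

By Lemma 1, this motion is the unique Filippov solution. This proves (a) and the strong invariance of $S$.

*Part (b).* Since $v$ is continuous and $K[X]$ has closed graph, $-v(y)\in K[X](p(y),y)$ throughout $\Gamma$. Fix $|\theta|<\pi/2$ and let $n\to\infty$ along $1/y=\theta+2\pi n$ and along $1/y=\pi-\theta+2\pi n$. In both cases $p(y)\to\ell-\sin\theta$, while $v(y)\to e_1$ in the first and $v(y)\to-e_1$ in the second. Hence the convex set $K[X](\xi,0)$ contains $\pm e_1$ whenever $|\xi-\ell|<1$. Therefore $t\mapsto(\ell+\frac12\sin t,\,0)$ is a solution in $I$. •

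## 4 Application to network consensus

When $V=S$, the proof of Theorem 2 does not use compactness. The time bounds of [5, Theorem 13] therefore follow without constructing a compact invariant set.

**Corollary 6** *Let $L$ be the Laplacian of a connected undirected graph on $d\ge2$ vertices, and let $f(x)=\frac12x^\top Lx$. Along every solution of either flow, all coordinates first agree at a time $T\le\|Lx(0)\|/\lambda_2(L)$, and they agree at all later times. For (1a), their common value is the initial average for all $t\ge T$. For (1b), their common value at time $T$ is $\frac12(\max_ix_i(0)+\min_ix_i(0))$.*

PROOF. Condition (H) holds with $V=S=\mathbb R^d$ and $\lambda=\lambda_2(L)$, and $\operatorname{Crit}(f)$ is spanned by $\mathbf 1=(1,\dots,1)$. This gives the first assertion.

For (1a), the values of $X$, and hence of $K[X]$, are orthogonal to $\mathbf 1$. So the average is conserved.

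For (1b), let $0<t<T$ be a point of differentiability of the Lipschitz function $m=\max_ix_i$. By connectedness, some vertex $k$ with $x_k(t)=m(t)$ has a neighbor with a smaller state. Then $(Lx)_k>0$ near $t$, so $\dot x_k=-1$ there by (3). Since $m-x_k$ has a minimum at $t$, we get $\dot m(t)=-1$. Likewise $\min_ix_i$ has derivative $1$ almost everywhere on $[0,T]$. The sum of the maximum and the minimum is therefore constant on $[0,T]$. •

For (1b) we make no claim about the common value after time $T$, because Filippov solutions can slide along the consensus line [11].

## 5 Conclusions

Under condition (H), finite-time arrival for both flows follows from the two relations in (4) and one Taylor expansion. The norm enters the proof of Theorem 2 only through (2). The same proof therefore applies to curves in $S$ satisfying (3) for any norm $\|\cdot\|\ge\|\cdot\|_2$, with $B$ the unit ball of the dual norm. Proposition 5 shows that the uniform bound in (H) cannot be replaced by positive definiteness at each noncritical point.
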